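\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Fair Clustering Through Split Fairlets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $(1/t',k)$-fair center problem, red and blue points must be assigned to $k$ centers so that in no cluster does one color outnumber the other by more than a factor of $t'$. Chierichetti, Kumar, Lattanzi, and Vassilvitskii gave a $4$-approximation for every integer $t'$. For $t'\ge 2$, the polynomial-time algorithms known to achieve a smaller ratio in general metrics violate the fairness constraint.

We give a deterministic $3$-approximation for $t'=2$ that violates neither fairness nor the bound on the number of centers. It splits fairlets between clusters, and places its centers so that the effect of the splitting can be repaired with no increase in the radius.

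For $t'\ge 3$ we do not lower the worst-case ratio. We show instead how to find an exactly fair $4$-approximation in which all but $O(t'k\log k)$ points, however large the input, are within three times the optimal radius of their centers.
\end{abstract}

\section{Introduction}

When decisions about people are made cluster by cluster, it matters who ends up in each cluster. Chierichetti et al.~\cite{CKLV} modeled this concern by coloring the input points red and blue according to a protected attribute, and requiring the ratio of the two colors in every cluster to lie between $1/t'$ and $t'$. Their main theorem is a $4$-approximation for the $k$-center objective under this constraint, for every positive integer $t'$. For $t'=1$ the ratio improves to $3$.

Their algorithm partitions the input into small fair sets, called \emph{fairlets}, and then sends each fairlet to a single center. Each of the two steps costs twice the optimal radius. One can instead merge the clusters of a fractional solution. This gives ratio $3$, but rounding the result may leave some clusters unfair~\cite{Bercea}. It is natural to ask whether ratio $3$ and exact fairness can be had together.

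A small picture suggests how. Suppose the optimal radius is $1$, and consider a fairlet on the line with a blue point at $2$ and red points at $0$ and $4$. If either red point could share an optimal cluster with the blue one, then there are input points at $1$ and $3$. A center at $0$ can serve the left half of the fairlet with radius $3$, but not the right half. Now the point $3$ is far enough from $0$ to be opened as a new center, and it is within distance $3$ of \emph{both} halves. The left half can therefore go to either center. We will arrange for enough choices of this kind to give every center an even number of halves, which turns out to be all that exact fairness needs.

\para{Our contributions}
We work in general metrics, and in the formulation that is usual in later work: a solution consists of at most $k$ centers from the input and an assignment of points to them. Section~\ref{sec:prelim} explains how this differs from the definition in~\cite{CKLV}. We:
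\begin{itemize}
\item[(i)] Reduce fair clustering to distributing pieces of fairlets so that each center receives an integral total weight (Lemma~\ref{lem:round});
\item[(ii)] Improve the ratio from $4$ to $3$ for balance $1/2$, the balance used in the experiments of~\cite{CKLV} (Theorem~\ref{thm:main}); and
\item[(iii)] Strengthen the $4$-approximation for every $t'$, so that only $O(t'k\log k)$ points are served at more than three times the optimal radius (Theorem~\ref{thm:general}).
\end{itemize}
Whether ratio $3$ is attainable for $t'\ge3$ remains open.

\para{Related work}
Without fairness, $k$-center has a $2$-approximation~\cite{Gonzalez,HS}, and any better ratio is NP-hard to obtain~\cite{HN}. The lower bound carries over to our problem by placing a red and a blue point at every location.

One line of work on fair $k$-center insists on exact fairness. When every cluster must reproduce the color proportions of the input, R\"osner and Schmidt~\cite{RS} obtained ratio $14$ for any number of colors, and Bercea et al.~\cite{Bercea} improved it to $5$. Bandyapadhyay et al.~\cite{BCFJ} gave a constant ratio for a many-color version of balance. Arutyunova et al.~\cite{Outliers} recently extended ratio $4$ to proportions $1:t_2:\dots:t_m$ with outliers. We know of no polynomial-time ratio below $4$ for any $t'\ge2$, even when the input has exactly two red points per blue point. A second line of work allows a small violation of fairness~\cite{Ahmadian,Bera,Bercea,KFC}, and reaches ratio $3$. The problem of the same name that constrains the colors of the \emph{centers} (see~\cite{Thejaswi}) is a different one.

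Several of our ingredients are known. The decomposition into stars is from~\cite{CKLV}. Attaching to a red--blue pair a third point close to both underlies ratio $3$ for $t'=1$; see~\cite{Outliers}. Merging fractional clusters at radius $3$ and rounding them by a flow is from~\cite{Bercea}. Certifying fairness by one integer per cluster is used in~\cite{Pairwise,Vakilian}. Passing remainders along a tree of centers goes back to Khuller and Sussmann~\cite{KS}, and has been applied to fairness~\cite{Bercea,BCFJ} and to parity constraints~\cite{KSA,Parity}. In the applications to fairness, this step increases the radius. What is new here is the rule that grows the centers from the fairlet decomposition, which makes the step free.

Our result for general $t'$ also uses cut sampling~\cite{Karger} to build a thin spanning tree, in the sense of Goddyn (see~\cite{AGMOS}). That highly connected graphs carry flows with prescribed residues is a familiar principle; see~\cite{LTWZ}.

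\section{Preliminaries}
\label{sec:prelim}

The input is a set $X$ of $n\ge1$ points with a metric $d$, a color (red or blue) for each point, and positive integers $k$ and $t'$. Distinct points may share a location. A set is \emph{fair} if neither color has more than $t'$ times as many points in it as the other. For a nonempty set, this says that its balance is at least $1/t'$. A disjoint union of fair sets is fair, so we assume that $X$ is fair; otherwise there is no solution.

\begin{definition}[$(1/t',k)$-fair center]
A \emph{solution} is a set $S\subseteq X$ of at most $k$ centers and an assignment $\alpha:X\to S$ such that $\alpha^{-1}(c)$ is fair for every $c\in S$. Its \emph{radius} is $\max_{p\in X}d(p,\alpha(p))$. The least radius of a solution is denoted by $\OPT$.
\end{definition}

Solutions are described in this way in~\cite{Bercea,Outliers,Vakilian}. The definition in~\cite{CKLV} asks for exactly $k$ clusters and measures each from one of its own points. Those requirements can only raise the optimum, so our bounds on the radius hold against that optimum too. However, our output may have fewer than $k$ clusters, and a center may be assigned to a cluster other than its own. In the terminology of~\cite{Outliers}, we do not claim that our algorithms are center-aware.

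The value $\OPT$ is one of the $O(n^2)$ numbers $d(p,p')$ with $p,p'\in X$. As in~\cite{HS}, our algorithms try each such number $\tau$ in increasing order. For each $\tau$ they either reject or return a solution, and they never reject a value $\tau\ge\OPT$. The first value that is not rejected therefore satisfies $\tau\le\OPT$. The number of centers is controlled by the following standard fact.

\begin{lemma}[Packing]
\label{lem:packing}
If $\tau\ge\OPT$, then any set of points of $X$ at pairwise distance more than $2\tau$ has size at most $k$.
\end{lemma}
\begin{proof}
Two points in the same optimal cluster are at distance at most $2\tau$.
\end{proof}

\section{Split fairlets and fair clustering}

In this section we cut fairlets into pieces, and give a condition under which a distribution of the pieces can be turned into a fair clustering. We need a decomposition that records why each red--blue pair in it could share a cluster.

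\begin{definition}[Witnessed decomposition]
A \emph{$\tau$-decomposition} is a partition of $X$ into \emph{fairlets}. Each fairlet consists of a \emph{root} $u$ and $s$ \emph{leaves} of the other color, where $1\le s\le t'$. For each leaf $v$, the pair $e=\{u,v\}$ is called a \emph{piece}. It has \emph{weight} $w_e=1/s$, and it comes with a \emph{witness} $\mu(e)\in X$ that is within distance $\tau$ of both $u$ and $v$.
\end{definition}

The pieces of a fairlet have total weight $1$, and the two points of a piece are at distance at most $2\tau$. Different pieces of one fairlet may have different witnesses.

\begin{lemma}
\label{lem:decomp}
There is a polynomial-time algorithm that either finds a $\tau$-decomposition or correctly reports that $\tau<\OPT$.
\end{lemma}
\begin{proof}
Join a red point and a blue point by an edge if some point of $X$ is within $\tau$ of both. In this bipartite graph, look for a spanning subgraph with all degrees between $1$ and $t'$. This is a flow problem with integral lower and upper bounds, so it can be solved in polynomial time.

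Such a subgraph exists if $\tau\ge\OPT$. Indeed, a nonempty optimal cluster has $a$ points of one color and $b$ of the other, with $1\le a\le b\le t'a$. Attach each of the $b$ points to one of the $a$ points, so that each of the latter receives between $1$ and $t'$. All these pairs are edges, because the center of the cluster is within $\tau$ of all its points.

Given the subgraph, repeatedly delete an edge whose ends both have degree at least $2$. All degrees stay between $1$ and $t'$. When no such edge remains, every component is a star with between $1$ and $t'$ edges. These stars are the fairlets; in a single edge, either end may be the root.
\end{proof}

Let $S\subseteq X$. A \emph{distribution} of the pieces over $S$ is a family of rational numbers $x_{e,c}\ge0$ with $\sum_{c\in S}x_{e,c}=w_e$ for every piece $e$. The \emph{load} of $c\in S$ is $h_c=\sum_e x_{e,c}$. We write $d(e,c)=\max_{p\in e}d(p,c)$. By the triangle inequality,
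\begin{equation}
\label{eq:near}
d(\mu(e),c)\le2\tau\quad\Longrightarrow\quad d(e,c)\le3\tau.
\end{equation}

\begin{lemma}[Rounding]
\label{lem:round}
Let $x$ be a distribution in which every load is an integer. In polynomial time one can find an assignment $\alpha:X\to S$ such that
\begin{itemize}
\item[(i)] every cluster $\alpha^{-1}(c)$ is fair;
\item[(ii)] the radius is at most $\max\{d(e,c):x_{e,c}>0\}$; and
\item[(iii)] the number of points $p$ with $d(p,\alpha(p))>3\tau$ is at most $(t'+1)\sum_{(e,c):\,d(e,c)>3\tau}x_{e,c}$.
\end{itemize}
\end{lemma}
\begin{proof}
We first assign the points fractionally. In a fairlet with root $u$ and $s$ leaves, set
\[
y_{u,c}=\sum_{e\ni u}x_{e,c},\qquad\text{and}\qquad y_{v,c}=s\,x_{\{u,v\},c}\ \text{ for each leaf }v.
\]
At a center $c$, a piece $e$ of this fairlet contributes $x_{e,c}$ to one color and $s\,x_{e,c}$ to the other. Both amounts lie between $x_{e,c}$ and $t'x_{e,c}$. Hence $y$ is a nonnegative solution of
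\begin{equation}
\label{eq:transport}
\sum_{c\in S}y_{p,c}=1\quad(p\in X),\qquad
h_c\le\sum_{p\text{ red}}y_{p,c}\le t'h_c,\quad
h_c\le\sum_{p\text{ blue}}y_{p,c}\le t'h_c\quad(c\in S).
\end{equation}
Keep only the variables that are positive in $y$. Give the variable of $(p,c)$ cost $1$ if $d(p,c)>3\tau$, and cost $0$ otherwise. The system~\eqref{eq:transport} is a flow problem from the points to the pairs (center, color), and all its bounds are integers. A minimum cost flow computation therefore gives an integral solution that costs no more than $y$. Let $\alpha$ be the corresponding assignment.

Both color counts of $\alpha^{-1}(c)$ lie in $[h_c,t'h_c]$, which proves (i). If $\alpha(p)=c$, then $y_{p,c}>0$, so $x_{e,c}>0$ for some piece $e\ni p$. This proves (ii). Finally, a pair $(e,c)$ contributes at most $(t'+1)x_{e,c}$ to the cost of $y$, and contributes nothing if $d(e,c)\le3\tau$. This proves (iii).
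\end{proof}

\section{Algorithms}

It remains to choose centers and a distribution with integral loads. We begin with $t'=1$, where integrality is automatic. We then prove the main theorem, for $t'=2$, and finally turn to general $t'$. In each case we first apply Lemma~\ref{lem:decomp}, and reject $\tau$ if it finds no decomposition.

\subsection{Warmup: $(1,1)$-fairlets}

Let $S$ be a maximal set of points at pairwise distance more than $2\tau$, and reject if $|S|>k$. Every witness is within $2\tau$ of some center, and we give its piece to such a center. When $t'=1$ all weights equal $1$, so the loads are integers. By~\eqref{eq:near} and Lemma~\ref{lem:round} we obtain radius $3\tau$, which recovers the known bound.

For $t'=2$ the same procedure yields loads that are multiples of $1/2$. To correct them we have to choose $S$ with more care.

\subsection{Fair $k$-center: $(1,2)$-fairlets}

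Let $t'=2$. Every fairlet now has one piece of weight $1$ or two pieces of weight $1/2$.

\para{Choosing the centers}
We open centers $c_1,c_2,\dots$ one at a time. A piece is \emph{covered} once its witness is within $2\tau$ of an open center. Its \emph{owner} $o(e)$ is the index of the first center that covers it. A fairlet is \emph{half covered} if it has one covered piece and one uncovered piece. As long as some piece is uncovered, step $i=1,2,\dots$ does the following.
\begin{itemize}
\item[(a)] If there is a half covered fairlet, choose one. Open $c_i=\mu(e)$, where $e$ is its uncovered piece. Its covered piece is called the \emph{link} of $i$, and is denoted by $\ell_i$.
\item[(b)] Otherwise, choose any uncovered piece $e$ and open $c_i=\mu(e)$. We call the index $i$ \emph{initial}. It has no link.
\end{itemize}
In both cases $e$ becomes covered, with $o(e)=i$. The process thus ends after some number $q\le n$ of steps. Index $1$ is initial. Let $S=\{c_1,\dots,c_q\}$.

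\begin{lemma}
\label{lem:links}
The centers are at pairwise distance more than $2\tau$, and $d(e,c_{o(e)})\le3\tau$ for every piece $e$. The links are distinct pieces of weight $1/2$, and each satisfies $o(\ell_i)<i$ and $d(\ell_i,c_i)\le3\tau$.
\end{lemma}
\begin{proof}
Each new center is the witness of an uncovered piece, so it is more than $2\tau$ from all earlier centers. The bound on $d(e,c_{o(e)})$ follows from~\eqref{eq:near}.

Consider a step $i$ of type (a), with uncovered piece $\{u,v\}$ and link $\ell_i=\{u,v'\}$. The fairlet has two pieces, so $\ell_i$ has weight $1/2$. It was covered before step $i$, so $o(\ell_i)<i$. After step $i$ both pieces are covered and the fairlet is never chosen again, so the links are distinct. Finally, $c_i$ is the witness of $\{u,v\}$. Therefore $d(c_i,u)\le\tau$ and
\[
d(c_i,v')\le d(c_i,u)+d(u,v')\le\tau+2\tau.\qedhere
\]
\end{proof}

Each link can thus be served with radius $3\tau$ by either of two centers. We now show that these choices suffice to correct every load.

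\begin{lemma}
\label{lem:parity}
In polynomial time one can find a distribution over $S$ in which every load is an integer, and $d(e,c)\le3\tau$ whenever $x_{e,c}>0$.
\end{lemma}
\begin{proof}
First give each piece $e$ entirely to $c_{o(e)}$. Then process the non-initial indices $i$ in decreasing order. If the current load of $c_i$ is not an integer, move the link $\ell_i$ from $c_{o(\ell_i)}$ to $c_i$. Since the links are distinct, $\ell_i$ has not been moved before. The distance bound follows from Lemma~\ref{lem:links}.

All loads remain multiples of $1/2$, and a link has weight $1/2$. So the load of $c_i$ is an integer once a non-initial index $i$ has been processed. An index $j$ processed afterwards affects only the centers with indices $j$ and $o(\ell_j)$, and $o(\ell_j)<j<i$. The load of $c_i$ therefore never changes again.

It remains to consider the initial indices. Cut $\{1,\dots,q\}$ into intervals, called \emph{blocks}, by starting a new block at each initial index. No fairlet is half covered just before an initial step. Hence the owners of the pieces of any one fairlet lie in a single block. This has two consequences.

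First, the pieces owned by a block make up whole fairlets, so the total load of the block is an integer before any move. Second, every move stays inside a block, because the other piece of the fairlet of $\ell_i$ has owner $i$. The total load of each block is thus still an integer at the end. A block has exactly one initial index, and all its other loads are integers. So the load at the initial index is an integer as well.
\end{proof}

Putting the lemmas together gives our main result.

\begin{theorem}
\label{thm:main}
There is a deterministic polynomial-time $3$-approximation algorithm for the $(1/2,k)$-fair center problem.
\end{theorem}
\begin{proof}
Given $\tau$, compute a $\tau$-decomposition and choose the centers as above. Reject if no decomposition is found or if $q>k$. By Lemmas~\ref{lem:packing}, \ref{lem:decomp}, and~\ref{lem:links}, no value $\tau\ge\OPT$ is rejected. For the first value that is not rejected, Lemmas~\ref{lem:parity} and~\ref{lem:round} give a fair assignment to at most $k$ centers, of radius at most $3\tau\le3\,\OPT$.
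\end{proof}

If $X$ has exactly two red points per blue point, then so does every cluster of a solution. Theorem~\ref{thm:main} therefore also gives ratio $3$ for exact preservation of the proportion $1:2$.

\subsection{Fair $k$-center: $(1,t')$-fairlets}

The proof of Lemma~\ref{lem:parity} does not extend to $t'=3$: a load may be $2/3$ short of an integer while the link weighs only $1/3$. For general $t'$ we correct the loads by serving some weight at radius $4\tau$, and we show that very little weight has to be served this way.

This is a question about flows modulo $1$. Given values $z_e$ on the arcs of a directed multigraph, let $\partial z(c)$ be the total value entering the node $c$ minus the total value leaving it. The entries of $\partial z$ sum to zero. We write $r\equiv r'$ if $r-r'$ is an integer vector. Cuts, connectivity, and spanning trees refer to the underlying undirected multigraph. All numbers are rational, and we set
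\[
\lambda=48\lceil\log_2k\rceil.
\]
We use the following theorem of Karger and Stein~\cite{KargerStein}. In a connected graph with positive capacities on $m\ge2$ nodes, and for every integer $j\ge1$, at most $m^{2j}$ cuts have capacity at most $j$ times the minimum.

\begin{lemma}
\label{lem:connected}
Consider a directed multigraph on a node set $U$ with $2\le|U|\le k$ and with capacities $a_e\in(0,1]$, in which every cut has capacity at least $\lambda$. Let $r$ be a vector on $U$ whose entries sum to an integer. In expected polynomial time one can find $z$ with $0\le z\le a$ and $\partial z\equiv r$.
\end{lemma}
\begin{proof}
Sample each arc $e$ independently with probability $a_e/2$. Call a cut of capacity $\gamma$ \emph{bad} if it contains no sampled arc or more than $\gamma$ sampled arcs. The expected number is $\gamma/2$, so by the Chernoff bound the cut is bad with probability at most $e^{-\gamma/2}+e^{-\gamma/6}\le2e^{-\gamma/6}$. Let $\gamma_0\ge\lambda$ be the minimum cut capacity, and group the cuts by the integer $j\ge1$ for which $j\gamma_0\le\gamma<(j+1)\gamma_0$. The probability that some cut is bad is at most
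\[
\sum_{j\ge1}k^{2j+2}\cdot2e^{-j\lambda/6}\le2\sum_{j\ge1}k^{2-6j}<\frac12.
\]

Suppose that no cut is bad. The sample then contains a spanning tree $T$, and the number of arcs of $T$ in any cut is at most the capacity of that cut. Let $r'=r-\partial(a/2)$; its entries also sum to an integer. Root $T$ and process its other nodes from the leaves upward. At a node $c$, choose a value $f_e\in[-1/2,1/2]$ on the arc joining $c$ to its parent so that $\partial f(c)-r'(c)$ is an integer. Set $f=0$ outside $T$. The entries of $\partial f-r'$ sum to an integer, so the entry at the root is an integer too. Thus $\partial f\equiv r'$.

For every cut $(W,U\setminus W)$, of capacity $\gamma$, we have $|\sum_{c\in W}\partial f(c)|\le\gamma/2$. By the max-flow min-cut theorem there is a $g$ with $|g_e|\le a_e/2$ for all $e$ and $\partial g=\partial f$, and one flow computation finds it. Then $z=a/2+g$ satisfies $0\le z\le a$ and $\partial z\equiv r$.

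The algorithm does not need to examine the cuts. It samples again whenever the sample is disconnected or $g$ does not exist, and so makes at most two attempts in expectation.
\end{proof}

Next we remove the connectivity assumption by contracting the well connected parts of the graph.

\begin{lemma}
\label{lem:sparse}
Consider a directed multigraph on $m\le k$ nodes with capacities $w_e\in(0,1]$. In expected polynomial time one can find $z$ with $0\le z\le w$, $\partial z\equiv\partial w$, and $\sum_ez_e\le\lambda(m-1)$.
\end{lemma}
\begin{proof}
We use induction on $m$. Set $z=0$ on loops and delete them. For a node set $U$, write $w[U]$ for the total capacity of the arcs with both ends in $U$. If the capacity of the whole graph is at most $\lambda(m-1)$, take $z=w$. This includes the case $m=1$.

Otherwise we maintain a set $U$ with $w[U]>\lambda(|U|-1)$, starting with all the nodes. There are no loops, so such a set has at least two nodes. On the arcs inside $U$ let $a=\theta w$, where $\theta=\lambda(|U|-1)/w[U]<1$. Suppose that a cut $(W,U\setminus W)$ has capacity less than $\lambda$ with respect to $a$. Then
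\[
a[W]+a[U\setminus W]>\lambda(|U|-2)=\lambda(|W|-1)+\lambda(|U\setminus W|-1).
\]
Hence one side, say $W$, satisfies $w[W]\ge a[W]>\lambda(|W|-1)$. We replace $U$ by $W$ and recompute $\theta$ and $a$. After fewer than $m$ minimum cut computations we reach a set $U$ in which every cut has capacity at least $\lambda$ with respect to $a$, and $a[U]=\lambda(|U|-1)$.

Contract $U$ to one node and discard the arcs inside it. By induction we obtain values $z^0$ on the remaining arcs, with total at most $\lambda(m-|U|)$. Set $z^0=0$ inside $U$, and let $r=\partial w-\partial z^0$ in the original graph. The entries of $r$ outside $U$ are integers and all its entries sum to zero, so its entries on $U$ sum to an integer. Lemma~\ref{lem:connected} gives values $0\le z^1\le a$ on the arcs inside $U$, with $\partial z^1\equiv r$ on $U$. Then $z=z^0+z^1$ satisfies $0\le z\le w$ and $\partial z\equiv\partial w$. Its total is at most $\lambda(m-|U|)+\lambda(|U|-1)=\lambda(m-1)$.

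There are fewer than $m$ contractions. Let $Q$ be twice the product of the denominators of the capacities $w_e$ and of the factors $\theta$ used in these contractions. All the flows can be taken to be multiples of $1/Q$, so all numbers have polynomial length.
\end{proof}

\begin{theorem}
\label{thm:general}
For every positive integer $t'$, a solution to the $(1/t',k)$-fair center problem with the following two properties can be found in expected polynomial time. Its radius is at most $4\,\OPT$, and all but at most
\[
48\,(t'+1)(k-1)\lceil\log_2k\rceil
\]
points are within $3\,\OPT$ of their assigned centers.
\end{theorem}
\begin{proof}
Given $\tau$, compute a $\tau$-decomposition and a maximal set $S\subseteq X$ of points at pairwise distance more than $2\tau$. Reject if no decomposition is found or if $|S|>k$. By Lemmas~\ref{lem:packing} and~\ref{lem:decomp}, the first value that is not rejected satisfies $\tau\le\OPT$. For each $p\in X$, choose $\pi(p)\in S$ within $2\tau$ of $p$.

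Build a directed multigraph on $S$ as follows. For each piece $e$, with root $u$, add an arc of capacity $w_e$ from $\pi(\mu(e))$ to $\pi(u)$. The piece is within $3\tau$ of the tail of its arc, by~\eqref{eq:near}. It is within $4\tau$ of the head, since its two points are at most $2\tau$ apart.

Any $z$ with $0\le z\le w$ defines a distribution: give weight $z_e$ of each piece to the head of its arc, and weight $w_e-z_e$ to the tail. For $z=w$ every fairlet goes entirely to one center, so all loads are integers. For a general $z$, the vector of loads differs from this one by $\partial z-\partial w$.

Now take $z$ from Lemma~\ref{lem:sparse}. All loads are integers, all weight is served within $4\tau$, and the weight served beyond $3\tau$ is at most $\sum_ez_e\le\lambda(k-1)$. Lemma~\ref{lem:round} completes the proof.
\end{proof}

\section{Conclusions}

Exact fairness does not require that fairlets be kept whole; it suffices that each center receive an integral weight of them. For balance $1/2$, growing the centers from half covered fairlets achieves this at three times the optimal radius. For general $t'$ we reach that radius for all but $O(t'k\log k)$ points. The main open question is whether these exceptions can be removed when $t'\ge3$. It would also be interesting to make Theorem~\ref{thm:main} center-aware, and to close the gap between the ratio $3$ and the lower bound of $2$.

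\end{document}
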